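\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{remark}{\begin{trivlist}\item[\hskip\labelsep{\bfseries\itshape Remark}]}{\end{trivlist}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pf}[1]{\vspace{2ex}\noindent\textbf{Proof of #1.}}

\title{Minimax and Efficient Estimation for Nonresponse Data When the\\ Design Variables Are Known Only Through the Sampling Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analysts of survey data often receive the sampling weights but not the design variables from which they were computed. When these variables also drive nonresponse, it has been proposed to adjust for the weights in their place. We determine how much any such adjustment can achieve when the weights follow an additive formula, with generic coefficients, in many categorical variables. Suppose that $n$ weights are released to $b$ binary digits, and let $\nu(b)$ be the expected number of sampled units whose combination of design variables has probability at least $2^{-b}$. The minimax error for a population mean is $\{1+\nu(b)\}^{-1/2}$, up to a shift of $O(\log n)$ digits and a factor polynomial in the number of variables. The lower bound holds even if the design is known. The upper bound needs neither the coefficients nor the distribution of the variables, and is obtained by reconstructing the design variables of those units from the weights alone. For independent variables we find the exact exponent of the rate. Consistent estimation first becomes possible slightly below the entropy of the design variables, and just above the entropy a multiple-robust estimator attains the same efficiency bound as if nothing had been withheld.
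\end{abstract}

\section{Introduction}

A sample survey usually involves two parties. The designer computes inclusion probabilities from variables recorded on a frame, and the analyst receives a file from which many of those variables have been removed. Their only trace in the file is the column of sampling weights. Whether this column can stand in for the design variables is an old question \citep{sugden84,rubin85,pfe93}.

For selection bias, weighting suffices. Nonresponse is harder, because the withheld variables may affect both the outcome and the decision to respond; see \citet{little03} and \citet{berg16}. The double-robust estimator of \citet{kim14} and the multiple-robust estimator of \citet{chen17} guard against incorrect working models, but they require the variables that explain nonresponse to be observed.

With regard to efficiency, \citet{mtk25} treated the weight as a random variable and obtained the semiparametric bound under informative sampling. \citet{mba23} extended that theory to nonresponse. To deal with withheld design variables, they assumed that response is ignorable given the covariates and the weight, and they placed the weight in their working models. This leaves open when one number per unit can really replace many design variables. For categorical variables the weight is typically a one-to-one function of them, so the assumption holds exactly. Yet when the variables are numerous, no two sampled units share a weight, the response probability is an extremely irregular function of the weight, and only finitely many digits are released.

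We answer this question for weights given by an additive formula in categorical variables. The answer depends on one quantity, the expected number $\nu(b)$ of sampled units whose design variables take a value of probability at least $2^{-b}$, where $b$ is the number of released binary digits. Up to a shift of $O(\log n)$ digits, the results are as follows. No estimator of a population mean has error of smaller order than $\{1+\nu(b)\}^{-1/2}$ (Theorem \ref{t1}). Once $\nu(b)$ exceeds a power of the number of variables, the weights alone reveal the formula, the distribution of the variables, and their values for those units, up to labels (Theorem \ref{t2}). This yields an estimator that matches the lower bound within a polynomial factor in the number of variables, and another that attains the designer's efficiency bound when $\nu(b)$ is close to $n$ (Theorem \ref{t3}). Thus the effective sample size for removing nonresponse bias is, to this accuracy, the number of units that the weights disclose.

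That weights can disclose information is known. \citet{dewaal97} showed that an intruder who knows enough about the population can often match weights to strata; see also \citet{fienberg09}. With known random coefficients, subset sums act as hash functions \citep{impagliazzo96}, and they can be decoded when their length exceeds the entropy of the source \citep{merhav11}. Both ideas are used below. With unknown coefficients, reconstruction is related to finite-alphabet source separation and to the hidden subset sum problem. For the former, \citet{behr17a,behr17b} give recovery guarantees when all possible sums are separated and certain prescribed combinations occur in the sample. For the latter, \citet{nguyen99} and \citet{coron20} give lattice algorithms that use many more digits than the entropy. Here the variables may be dependent, their distribution is unknown, any prescribed combination is unlikely to occur, and the precision may be so low that only a vanishing fraction of the units can be decoded. To our knowledge, the minimax rate for nonresponse adjustment from released weights has not been determined before.

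\section{Basic Setup}
\subsection{Notation}

The design variables are $J$ categorical factors, and factor $j$ has $\ell_j$ levels, where $2\le\ell_j\le\ell$. We code the level of factor $j$ by a unit vector $S^{(j)}\in\{0,1\}^{\ell_j}$ and write $S=(S^{(1)},\dots,S^{(J)})$. The possible values of $S$ are called \emph{cells}, and $\cS$ is the set of cells. A \emph{relabelling} permutes the factors and the levels within each factor.

A Poisson sample is drawn from a population of size $N$ with logistic inclusion probabilities $1/W$, where
\[
W=1+\exp(\beta^\top S).
\]
Let $Y\in[0,1]$ be the outcome and $R$ its response indicator. We condition on the sample size $n$. Given $\beta$, the sampled records $(S_i,Y_i,R_i)$ are independent and identically distributed. Expectations of functions of a record refer to this sample distribution, with $\beta$ held fixed. The population distribution is proportional to $W$ times the sample distribution, so we may use the latter as the parameter. The target is the population mean
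\[
\theta=E(WY)/E(W).
\]
Write $p(s)=P(S=s)$, $\pi(s)=P(R=1\mid S=s)$ and $g(s)=E(Y\mid S=s)$.

The analyst sees neither $S$ nor $\beta$. The released file consists of $N$ and $(V_i,R_i,R_iY_i)$, $i=1,\dots,n$, where
\[
V_i=\eps\lfloor \beta^\top S_i/\eps\rfloor,\qquad \eps=2^{-b},\quad b\ge0,
\]
is $\log(W_i-1)$ rounded to $b$ binary digits. Define
\[
\nu(b)=nP\{p(S)\ge2^{-b}\}.
\]

Limits are taken as $n\to\infty$ with $J\le n$ and $J/\log n\to\infty$, so that there are far more cells than sampled units. The constants $c\in(0,1/4]$, $\ell$, $q\ge1$ and $a\ge1$ are fixed, and everything else may change with $n$. The analyst knows these constants, $J$ and $b$.

\begin{condition}[Ignorability given the design variables]\label{c1}
$R\indep Y\mid S$, and $\pi\ge c$.
\end{condition}
\begin{condition}[Overlap]\label{c2}
Under $p$, each level of each factor has conditional probability at least $c$ given all the other factors.
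\end{condition}
\begin{condition}[Log-linear dependence]\label{c3}
The function $\log p$ is a sum of terms, each involving at most $q$ factors.
\end{condition}
Let $\cP$ be the set of distributions satisfying Conditions \ref{c2} and \ref{c3}. Special coefficients, such as $\beta=0$, make the weights useless at any precision. To describe typical coefficients we let $\beta$ be random.

\begin{condition}[Generic coefficients]\label{c4}
Put $L=n^a$. There is an event $G$ with $P(G)\to1$, on which $\|\beta\|_\infty\le n$, such that
\[
P\Bigl(G,\ \max_{l\le d}|\beta^\top u_l|\le t\ \Big|\ S_1,\dots,S_n\Bigr)\le(Lt)^d
\]
for all $t>0$, all $d$, and all linearly independent integer combinations $u_1,\dots,u_d$ of cells.
\end{condition}
Unless stated otherwise, $\beta$ is independent of the $S_i$. The functions $\pi$ and $g$ may depend on $\beta$. Condition \ref{c4} holds if the coordinates of $\beta$ are independent, have densities at most $L/2$, and all lie in $[-n,n]$ with probability tending to one; see Appendix \ref{sA}. Our basic example is the \emph{Gaussian design}, in which the coordinates are independent $N(0,1/J)$ variables. All factors then contribute comparably to the weight, and $\beta^\top s$ is standard normal for every cell.

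\subsection{Estimators with nonresponse when the design variables are observed}

If $S$ were observed for the sampled units, we would be in Setting 2 of \citet{mba23}. Let $\delta$ be the sampling indicator of a population unit, and put
\[
D=g(S)+\frac{R}{\pi(S)}\{Y-g(S)\},\qquad C^*=\frac{E\{W(W-1)Y\}}{E\{W(W-1)\}}.
\]
By their Theorem 1, the efficient influence function for $\theta$ is $\delta W(D-\theta)+(1-\delta W)(C^*-\theta)$. We call its variance the \emph{designer's bound}. It is attained by the oracle estimator
\begin{equation}
\theta^\circ=N^{-1}\Bigl\{\sum_{i=1}^nW_iD_i+\Bigl(N-\sum_{i=1}^nW_i\Bigr)C^*\Bigr\}.\label{oracle}
\end{equation}
Under the Gaussian design, $W$ is almost surely a one-to-one function of $S$. Hence $R\indep Y\mid W$, and the bound computed from exact weights equals the designer's bound. We ask how close an analyst can come to it.

\section{Minimax Lower Bound}

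The lower bound already holds for weighting-class models, in which response and outcome depend on only a few factors. Put $m=\lceil(3e/c)\log\log n\rceil$. Any $m$ factors define at most a power of $\log n$ classes.

\begin{theorem}\label{t1}
Assume Condition \ref{c2} and the Gaussian design, and let $\nu_+=\nu(b+5\log_2n)$. For $\beta$ in a set of probability tending to one, there are two distributions $P_0$ and $P_1$ with the following properties. Both satisfy Condition \ref{c1}, with cell distribution $p$, a binary outcome and the same $\pi$. Their functions $\pi$ and $g$ depend only on the first $m$ factors and take values in $[1/4,3/4]$. Every estimator based on the released file, even one that is also given $\beta$, $p$ and $\pi$, satisfies
\[
\max_{k=0,1}P_k\Bigl\{|\hat\theta-\theta|\ge\frac{1}{64\,(1+\nu_+)^{1/2}}\Bigr\}\ge\frac13.
\]
\end{theorem}

The proof constructs a contrast among the weighting classes that is nearly uncorrelated with every smooth function of the weight. It then shows that the remaining digits carry almost no information about this contrast, except through the cells counted by $\nu_+$.

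\begin{remark}
Condition \ref{c2} gives $p(s)\le(1-c)^J$, so $\nu_+=0$ for large $n$ when $b=O(\log n)$. Consequently, an estimator that uses exact weights cannot be uniformly consistent if rounding them to $O(\log n)$ digits changes its value by only $o_p(1)$, uniformly over the model. This is so although $R\indep Y\mid W$ holds exactly. There is no conflict with \citet{mba23}, who assume a fixed distribution and a correct working model. With many design variables, however, a successful method has to be sensitive to the trailing digits of the weights.
\end{remark}

\section{Adaptive Estimator}
\subsection{Reconstruction of the design variables}\label{s41}

Put $\tau=Ln^7\eps$, $h=n^2\eps$, and
\[
\nu_-=nP\{p(S)\ge\tau\}=\nu\{b-(a+7)\log_2n\}.
\]
If $\tau<c^J$, we first replace $\eps$ in the definitions of $\tau$ and $h$ by the larger value for which $\tau=c^J$. This leaves $\nu_-=n$ unchanged, because every cell has probability at least $c^J$. Let $U$ be uniform on $[-1,1]$, and let $f_{\beta,p}$ be the density of $\beta^\top S+hU$ for fixed $\beta$ and $S\sim p$. The following four steps use $n_1\ge\lfloor n/3\rfloor$ of the weights, chosen in advance.

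\emph{Step 1.} Add independent noise $hU_i$ to the $V_i$. Let $\hat f$ maximize the likelihood over a finite grid of densities $f_{\beta',p'}$, which is specified in the proof. Only the fitted density is retained.

\emph{Step 2.} Put $\Phi(y)=\min(y,y^2/\tau)$. Write $\Phi(2h\hat f)/(2h)=\hat Z\hat\phi$, where $\hat\phi$ is a probability density. This keeps the spikes produced by probable cells and suppresses the background produced by the others.

\emph{Step 3.} A \emph{pattern} is a set $F$ of between $2$ and $\ell$ real numbers that are more than $4h$ apart. With $c_1=c^2/\ell$, define its \emph{defect} by
\[
\Psi(F)=\int\Bigl\{\hat\phi(x)-c_1^{-1}\sum_{u\in F}\hat\phi_F(x-u)\Bigr\}_+dx,
\qquad \hat\phi_F(y)=\min_{u\in F}\hat\phi(y+u).
\]
A small defect means that most spikes belong to a translate of $F$ consisting of spikes of comparable height. Changing the level of one factor produces such a translate. Two patterns \emph{overlap} if a nonzero difference of two points of one is within $8h$ of a nonzero difference of two points of the other. Choose $J$ pairwise non-overlapping patterns $\hat F_1,\dots,\hat F_J$ whose largest defect is within $1/n$ of the infimum. They serve as the factors, and their points serve as the levels.

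\emph{Step 4.} Let $\hat u_j(x)$ maximize $\hat\phi_{\hat F_j}(x-u)$ over $u\in\hat F_j$. For $x\sim\hat\phi$, let $\hat\mu$ be the distribution of $(\hat u_1(x),\dots,\hat u_J(x))$, and let $\hat\kappa$ be a median of $x-\sum_j\hat u_j(x)$. For $s=(u_1,\dots,u_J)\in\prod_j\hat F_j$, put $\hat l(s)=\hat\kappa+\sum_ju_j$. Let $\hat p\in\cP$ minimize $\sum_s|\Phi\{\hat p(s)\}-\hat Z\hat\mu(s)|$, and put $\hat T=\{s:\hat p(s)\ge\tau/(2n^2)\}$.

Any sampled unit can now be decoded. If exactly one $s\in\hat T$ satisfies $|\hat l(s)-V_i|\le6Jh$, we assign that cell to unit $i$. Otherwise the unit is declared unidentified.

\begin{theorem}\label{t2}
Assume Conditions \ref{c2}--\ref{c4} and $\nu_-\ge J^{3q+6}$. With probability tending to one, the following hold after a single relabelling.
\begin{enumerate}
\item[(i)] The patterns have the correct numbers of levels, and for every cell $s$,
\[
|\hat l(s)-\beta^\top s|\le1/n,\qquad |\log\{\hat p(s)/p(s)\}|\le(J^{3q+6}/\nu_-)^{1/2}.
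\]
\item[(ii)] The set $\hat T$ contains every cell with $p(s)\ge\tau/n^2$.
\item[(iii)] Every unit with $S_i\in\hat T$ is assigned its true cell, and every other unit is declared unidentified.
\end{enumerate}
The result requires only that the $S_i$ be independent with distribution $p$ and that $|V_i-\beta^\top S_i|\le\eps$. In particular, $\beta$ may depend on the sample.
\end{theorem}

When $J=n^{o(1)}$ and $\nu_-=n^\gamma$ with $0<\gamma<1$, the fraction of units counted by $\nu_-$ tends to zero. Nevertheless, (i) recovers the weight and the probability of every cell, which permits extrapolation to the other units.

\begin{remark}
Theorem \ref{t2} does not use the link between $W$ and $\beta^\top S$. It therefore also applies to raking weights $\exp(\beta^\top S_i)$, whose coefficients are computed from the sample. Appendix \ref{sA} shows that normal sampling error in the external control totals is enough for Condition \ref{c4}.
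\end{remark}

\subsection{Optimal estimators}

Let $\Pi$ and $\cG$ be finite sets of candidate functions for $\pi$ and $g$, obtained by placing grids on the working models. We call a set \emph{correct} if it contains a function uniformly within $1/n$ of the true one. Two further conditions, S1 and S2, are stated in Appendix \ref{sA}. They allow, for example, all weighting-class models on $m$ factors to be used at once, without knowing which factors matter.

Split the sample into three nearly equal folds. Apply Steps 1--4 to the first fold. Choose $\hat\pi\in\Pi$ by least squares from the identified units of the second fold, and $\hat g\in\cG$ by least squares from its identified respondents. For a nonempty set $B$ of cells, define
\[
\hat\theta(B)=\frac{\sum_{s\in B}\hat p(s)\{1+e^{\hat l(s)}\}\hat g(s)}{\sum_{s\in B}\hat p(s)\{1+e^{\hat l(s)}\}}.
\]
The model-based estimator $\hat\theta_{\rm MB}$ takes $B$ to be the set of all cells.

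For a unit in the third fold that is assigned the cell $s$, put $\hat D_i=\hat g(s)+R_i\{Y_i-\hat g(s)\}/\hat\pi(s)$. For an unidentified unit, put $\hat D_i=\hat\theta(\hat T^c)$, or zero if $\hat T^c$ is empty. Rotating the folds defines $\hat D_i$ for all units. The multiple-robust estimator $\hat\theta_{\rm MR}$ is \eqref{oracle} with $D_i$, $W_i$ and $C^*$ replaced by $\hat D_i$, $\tilde W_i=1+e^{V_i}$ and
\[
\hat C=\sum_i\tilde W_i(\tilde W_i-1)\hat D_i\Big/\sum_i\tilde W_i(\tilde W_i-1).
\]
On the identified units, this is the augmentation of \citet{robins94} with cross-fitting \citep{chern18}.

\begin{theorem}\label{t3}
Assume Conditions \ref{c1}--\ref{c4} and {\rm S1}, and put $A=\max(3a,3q+6)/2$.
\begin{enumerate}
\item[(i)] If $\cG$ is correct, then $\hat\theta_{\rm MB}-\theta=O_p\{J^A(1+\nu_-)^{-1/2}\}$, uniformly in $\pi$ and $g$.
\end{enumerate}
Assume also {\rm S2} and $J=n^{o(1)}$.
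\begin{enumerate}
\item[(ii)] If $\nu_-/n\to1$ and at least one of $\Pi$ and $\cG$ is correct, then $\hat\theta_{\rm MR}-\theta=o_p(1)$.
\item[(iii)] If $1-\nu_-/n\le n^{-\gamma}$ for a fixed $\gamma>0$ and both sets are correct, then $\hat\theta_{\rm MR}-\theta^\circ=o_p(n^{-1/2})$. Thus $\hat\theta_{\rm MR}$ attains the designer's bound.
\end{enumerate}
\end{theorem}

Theorems \ref{t1} and \ref{t3}(i) give the minimax rate stated in the abstract, for weighting-class models and every $p\in\cP$. Since the lower bound allows $\beta$ and $p$ to be known, not knowing them costs at most $O(\log n)$ digits and a factor of order $J^A$.

\section{Independent Design Variables}

For independent factors the two bounds have the same exponent. Let
\[
H=E\{-\log_2p(S)\},\qquad \sigma^2=\mathrm{var}\{\log_2p(S)\},
\]
so that $H$ is the entropy of the design variables in the sample.

\begin{corollary}\label{cor}
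Assume Conditions \ref{c1}, \ref{c2} and {\rm S2}, the Gaussian design, and $J=n^{o(1)}$. Suppose that the factors are independent under $p$, that $\liminf\sigma^2/J>0$, and that $\pi$ and $g$ each depend on at most $m$ unknown factors. Fix a real number $x$, and let
\[
b=H-x\sigma(2\log n)^{1/2}.
\]
\begin{enumerate}
\item[(i)] If $x>1$, no estimator of $\theta$ is uniformly consistent.
\item[(ii)] If $0\le x<1$, the minimax error is $n^{-(1-x^2)/2+o(1)}$, and $\hat\theta_{\rm MB}$ attains it. The rule of \S\ref{s41} identifies $n^{1-x^2+o_p(1)}$ units.
\item[(iii)] If $x<0$, then $\hat\theta_{\rm MR}$ attains the designer's bound.
\end{enumerate}
\end{corollary}

Efficiency therefore begins at $H$ digits, whereas consistency begins $\sigma(2\log n)^{1/2}$ digits earlier. If instead all cells are equally likely, then $\nu(b)$ jumps from $0$ to $n$ at $b=H$. In that case Theorems \ref{t1} and \ref{t3} place the whole transition from inconsistency to efficiency within $O(\log n)$ digits of $H$.

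\section{Discussion}

Sampling weights can replace withheld categorical design variables in a nonresponse adjustment, to the extent that they disclose those variables. In Corollary \ref{cor}(ii), the best squared error is the reciprocal of the number of identified units, up to a factor $n^{o(1)}$. When $n-\nu_-\to0$, Theorem \ref{t2} reconstructs the design variables of the entire sample, so any analysis that does not depend on their labels can be reproduced. This includes analyses with further covariates or external summary statistics. Attaching names to the recovered factors and levels would require outside information.

The results have limitations. First, Steps 1--4 use exhaustive search, and we do not know whether the rate can be attained in time polynomial in $n$ and $J$. Second, the results are asymptotic. The power of $J$ and the $O(\log n)$ shift have not been optimized, and should not be read as numerical guidance for a particular survey. Third, we have not treated continuous design variables, interactions in the weighting formula, or trimmed weights. Finally, the lower bound concerns rounded weights. A designer who releases additional information, such as estimated response probabilities, is not subject to it.

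\appendix
\section*{Supplementary material}
\section{Additional regularity conditions}\label{sA}

\begin{enumerate}
\item[(S1)] The sets $\Pi$ and $\cG$ are specified for every list $(\ell_1,\dots,\ell_J)$ and are preserved by relabelling. Their members take values in $[c,1]$ and $[0,1]$, respectively, and $\log|\Pi|+\log|\cG|\le J^a$. Moreover, $\max|g_1-g_2|\le J^aE_\mu|g_1-g_2|$ for all $g_1,g_2\in\cG$ and every distribution $\mu$ that satisfies Condition \ref{c2} with constant $c_1$.
\item[(S2)] $E\{\exp(4|\beta^\top S|)\}=O_p(1)$ and $N=nE(W)+O_p(n^{1/2})$.
\end{enumerate}

By Lemma \ref{l1} below, S1 holds for a sufficiently large constant $a$ when the sets are $1/n$-nets of all functions of at most $m$ factors. It also holds for nets of linear models with interactions of order at most $q$. The first part of S2 holds under the Gaussian design, and the second is the usual fluctuation of a Poisson sample size.

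To verify Condition \ref{c4} for independent coordinates, choose $d$ coordinates on which $u_1,\dots,u_d$ form a nonsingular matrix, and condition on the other coordinates. The determinant is a nonzero integer, so the inequalities confine the chosen coordinates to a set of volume at most $(2t)^d$.

For raking, delete one reference level from every factor except the first, which gives vectors $\bar S_i$. The deletion preserves linear independence on the span of $\cS$. Let $\beta$ solve
\[
M(\beta):=n^{-1}\sum_i\exp(\beta^\top\bar S_i)\bar S_i=\tilde M.
\]
Here $\tilde M$ is independent of the sample and normal, with density $\varphi$, and the norms of its mean and inverse covariance are $n^{O(1)}$. Suppose that, on an event $G$ of probability tending to one, the $\bar S_i$ have full rank, a solution with $\|\beta\|_\infty\le n$ exists, and the weights are $n^{O(1)}$. Given a sample of full rank, $\beta$ has the subdensity $\varphi\{M(\beta)\}\det M'(\beta)$. Adding $z$ with $\|z\|_\infty\le n^{-a'}$ to $\beta$ multiplies each weight by a factor within $\exp(\pm Jn^{-a'})$. For a large constant $a'$, this changes the subdensity at points of $G$ by a factor of at most two. Averaging over uniform $z$ in this cube, and applying the preceding paragraph to $z$, bounds the probability in Condition \ref{c4} by $2(n^{a'}t)^d$. The condition follows with $a=a'+1$.

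\section{Technical proofs}

Throughout, $n$ is large and $C$ denotes constants depending only on $c,\ell,q,a$. For a difference $v$ of two cells, $|v|$ is the number of factors on which $v$ is nonzero. A superscript $B$ denotes restriction to a set $B$ of factors.

\begin{lemma}\label{l1}
Let $\mu$ satisfy Condition \ref{c2} with a constant $c_0$.
\begin{enumerate}
\item[(i)] Given the other factors, each value of $S^B$ has probability between $c_0^{|B|}$ and $(1-c_0)^{|B|}$.
\item[(ii)] If $\rho$ depends on at most $r$ factors, then $\max|\rho|\le c_0^{-r}E_\mu|\rho|$.
\item[(iii)] If $\rho$ is a sum of terms, each involving at most $q$ factors, then $\max|\rho|\le C(J/c_0)^qE_\mu|\rho|$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{l1}}
Given any subset of the other factors, each level has probability in $[c_0,1-c_0]$. This gives (i), and hence (ii). For (iii), M\"obius inversion gives, for any two cells $s$ and $S$,
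\[
\rho(s)=\sum_{|B'|\le q}\ \sum_{B\subset B'}(-1)^{|B'\setminus B|}\rho(s^B,S^{B^c}),
\]
because the inner sum vanishes when $|B'|>q$. Take expectations over $S\sim\mu$, and note that $E_\mu|\rho(s^B,S^{B^c})|\le c_0^{-|B|}E_\mu|\rho|$ by (i).

\pf{Theorem \ref{t1}}
Put $\Lambda=\log n$ and $d=\lceil8\Lambda^2\rceil$. Let $\mathcal L=\{s:p(s)<n^{-5}\eps\}$, so that $P(S\notin\mathcal L)=\nu_+/n$. The first $m$ factors divide $\cS$ into $K\le\ell^m=(\log n)^{O(1)}$ classes. We write $E_\beta$ for expectation over $\beta$.

\emph{The contrast.} Consider functions $\chi:\cS\to[-1,1]$ that are constant on classes and satisfy
\begin{equation}
E(W\chi)=0,\qquad E\bigl[\chi(S)(\beta^\top S)^l\,1\{S\in\mathcal L,\ |\beta^\top S|\le\Lambda\}\bigr]=0\quad(0\le l<d).\label{moments}
\end{equation}
They form a nonempty compact polytope. Let $\chi$ be a vertex. Then $|\chi|=1$ on all but at most $d+1$ classes.

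With probability tending to one, $\|\beta\|_\infty\le1/2$. Changing one factor then changes $W$ by a factor of at most $e$, so the population distribution satisfies Condition \ref{c2} with constant $c/e$. Each class therefore has population probability at most $(1-c/e)^m\le\Lambda^{-3}$, and
\begin{equation}
E(W\chi^2)/E(W)\ge1/2.\label{chi2}
\end{equation}

\emph{The weights hide the contrast.} We show that, with probability tending to one over $\beta$,
\begin{equation}
E|E(\chi\mid V)|\le(1+\nu_+)/n.\label{hide}
\end{equation}
Let $k_0$ be the uniform density on $[-h_0,h_0]$, where $h_0=\eps/n^2$, and put
\[
\zeta(x)=E\{\chi1_{\mathcal L}\,k_0(x-\beta^\top S)\},\qquad \xi(t)=E(\chi1_{\mathcal L}\,e^{it\beta^\top S}).
\]
Let $\varrho=P(|\beta^\top S|>\Lambda)$, for which $E_\beta\varrho\le2e^{-\Lambda^2/2}$. For $|t|\le\Lambda$, Taylor's formula and \eqref{moments} give
\[
|\xi(t)|\le\Lambda^{2d}/d!+\varrho\le e^{-d}+\varrho.
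\]
For the remaining $t$, apply the Cauchy--Schwarz inequality over the $K$ classes. This removes $\chi$, and with it the dependence of $\chi$ on $\beta$. Since $\beta^\top(s-s')\sim N(0,2|s-s'|/J)$, we obtain
\[
E_\beta|\xi(t)|^2\le K\sum_{s,s'\in\mathcal L}p(s)p(s')e^{-t^2|s-s'|/J}
\le K\bigl(n^{-5}\eps+e^{-cJ/8}e^{-t^2/J}+e^{-ct^2/2}\bigr).
\]
The three terms correspond to $s=s'$, to $1\le|s-s'|\le cJ/2$, and to $|s-s'|>cJ/2$. For the second we used Chernoff's bound, since $|S-s|$ is stochastically at least a binomial $(J,c)$ variable for each fixed $s$.

The Fourier transform of $\zeta$ is $\xi$ times that of $k_0$. The latter is bounded by one, and $\|k_0\|_2^2=1/(2h_0)$. By Plancherel's identity,
\[
E_\beta\|\zeta\|_2^2\le Kn^{-5}\eps/(2h_0)+o(n^{-3})\le Kn^{-3}.
\]
Here all the other terms decay faster than any power of $n$, because $\Lambda=\log n=o(J)$. Also $\|\zeta\|_1\le(2\Lambda+2)^{1/2}\|\zeta\|_2+\varrho$, so $E_\beta\|\zeta\|_1=o(1/n)$.

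Adding noise with density $k_0$ before rounding can change $V$ only if $\beta^\top S$ is within $h_0$ of $\eps\mathbb Z$. Call the probability of this event $\varrho'$. As $\beta^\top s$ is standard normal and $\eps\le1$, we have $E_\beta\varrho'\le Cn^{-2}$. Finally,
\[
E|E(\chi\mid V)|=\sum_v|E\{\chi1(V=v)\}|\le P(S\notin\mathcal L)+\|\zeta\|_1+2\varrho',
\]
and Markov's inequality proves \eqref{hide}.

\emph{The two distributions.} Put $t=(1+\nu_+)^{-1/2}$ and
\[
\pi=\frac12+\frac\chi4,\qquad g_0=\frac38,\qquad g_1=\frac38-\frac{3t\chi}{32\pi}.
\]
All three functions take values in $[1/4,3/4]$. Since $\chi/\pi\le2\chi-2\chi^2/3$, equations \eqref{moments} and \eqref{chi2} show that the two population means differ by at least $t/32$.

The distribution of $(V,R)$ is the same in both cases. Given $V$, the events $\{R=1,Y=1\}$ and $\{R=1,Y=0\}$ have probabilities at least $3/32$ and $5/32$ under $P_0$. Under $P_1$ these probabilities change by $\mp(3t/32)E(\chi\mid V)$. By \eqref{hide}, the chi-squared divergence for one released record is at most
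\[
(3t/32)^2(32/3+32/5)\,E\{E(\chi\mid V)^2\}\le0.15/n.
\]
The Kullback--Leibler divergence for $n$ records is thus at most $0.15$. The population size adds nothing, since the joint distribution of the sample size and the cells is the same in both cases. By Pinsker's inequality, the total variation distance is less than $1/3$. The two events on which the estimation error is less than $t/64$ are disjoint, so one of them fails with probability at least $1/3$ under its own distribution.

\vspace{2ex}
For the remaining proofs, $\eps$ denotes the possibly increased value of \S\ref{s41}. Define
\[
Z=\sum_s\Phi\{p(s)\},\qquad \mu=\Phi(p)/Z,\qquad T=\{s:p(s)\ge\tau/n^2\},\qquad \eta=(J^{q+1}/\nu_-)^{1/2}.
\]
If two cells differ in one factor, the ratio of their $p$-probabilities is at least $c$, so the ratio of their $\mu$-probabilities is at least $c^2$. Hence $\mu$ satisfies Condition \ref{c2} with constant $c_1$. Under the assumptions of Theorem \ref{t2},
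\begin{equation}
\begin{gathered}
nZ\ge\nu_-\ge1,\qquad |T|\le n^2/\tau,\qquad \mu(T^c)\le(n^2Z)^{-1}\le1/n,\\
Lh/\tau=n^{-5},\qquad c^J\le\tau\le(1-c)^J,\qquad \eta\ge1/n,\qquad J^{q+2}\eta\to0.
\end{gathered}\label{facts}
\end{equation}
We work on the event $G$ of Condition \ref{c4}. The next lemma shows that a translation can carry many spikes to spikes only by changing a few factors. It must hold for all translations at once, because the patterns depend on the data. Its proof is a higher-moment bound for linear hashing; see \citet{alon99} for the related problem of the largest bucket.

\begin{lemma}\label{l2}
Under the assumptions of Theorem \ref{t2}, there is an integer $1\le r=o(J)$ with the following property. Call a difference $v$ of cells short if $|v|\le r$ and long otherwise, and put $\omega(v)=\mu\{s:s+v\in T\}$. With probability tending to one:
\begin{enumerate}
\item[(a)] for every real $t$, the sum of $\omega(v)$ over long $v$ with $|\beta^\top v-t|\le2h$ is at most $1/n$;
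\item[(b)] every nonzero sum $v$ of at most three short vectors has $|\beta^\top v|>8h$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{l2}}
Let $d=3+\lceil J\log\ell/\log n\rceil$, and let $r$ be the least integer with $3^d(1-c_1)^r\le1/(2n)$. Then $r=O(d+\log n)=o(J)$.

We have $\sum_v\omega(v)=|T|$. Also $\omega(v)\le(1-c_1)^{|v|}$, because $s+v\in\cS$ fixes the levels of $|v|$ factors of $s$. An affine subspace of dimension at most $d$ projects injectively onto at most $d$ coordinates, so it contains at most $3^d$ vectors with entries in $\{-1,0,1\}$. The long vectors in it therefore have total weight at most $1/(2n)$.

Suppose that (a) fails at $t$. Choose long vectors $v_0,\dots,v_d$ with $|\beta^\top v_l-t|\le2h$ successively, each outside the affine hull of its predecessors. At every stage the available weight is at least $1/(2n)$. Hence
\[
\sum\omega(v_0)\cdots\omega(v_d)\,1\Bigl\{\max_l|\beta^\top(v_l-v_0)|\le4h\Bigr\}\ge(2n)^{-d-1},
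\]
where the sum is over all affinely independent tuples. This sum does not involve $t$. By Condition \ref{c4}, its expectation on $G$ is at most $|T|^{d+1}(4Lh)^d$. Markov's inequality and \eqref{facts} bound the probability that (a) fails on $G$ by
\[
2n|T|\,(8n|T|Lh)^d\le2n\ell^Jn^{-d}\to0.
\]
There are $e^{o(J)}$ short vectors, so (b) fails on $G$ with probability at most $e^{o(J)}Lh\le e^{o(J)}(1-c)^J\to0$.

\pf{Theorem \ref{t2}}
We follow the four steps. Each assertion holds with probability tending to one.

\emph{Step 1.} For every list $(\ell_1,\dots,\ell_J)$, let the coordinates of $\beta'$ range over a grid of mesh $\eps/J$ in $[-n,n]$. Let $p'$ range over a smallest $1/n$-net of $\cP$ for the distance $\max|\log(p'/p)|$. The functions $\log p$ are bounded by $CJ$ and lie in a space of dimension at most $CJ^q$. Also $\log(1/\eps)\le CJ$ by \eqref{facts}. The number $\mathcal N$ of grid points thus satisfies $\log\mathcal N\le CJ^{q+1}$.

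Let $p^*$ be the net point nearest to $p$. Fix $\beta'$, put $f^*=f_{\beta',p^*}$, and consider ideal data $\beta'^\top S_i+hU_i'$ with independent uniform $U_i'$. Their joint density is at most $e$ times that of a sample from $f^*$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that a candidate $f'$ has likelihood at least that of $f^*$ with probability at most
\[
e\exp\bigl(-n_1\|\sqrt{f'}-\sqrt{f^*}\|_2^2/2\bigr).
\]
By a union bound, simultaneously for all $\beta'$, every maximizer based on the ideal data is within $(6\log\mathcal N/n_1)^{1/2}$ of $f^*$ in this distance.

Now let $\beta'$ be the grid point nearest to $\beta$, so that $|V_i-\beta'^\top S_i|\le2\eps$. Take $U_i'$ to be $U_i+(V_i-\beta'^\top S_i)/h$, reduced modulo $2$ to $[-1,1]$. Given $\beta$ and all the $(S_i,V_i)$, these variables are independent and uniform. The actual and ideal data coincide except with probability $O(n\eps/h)=O(1/n)$. Writing $f=f_{\beta,p}$, we also have $\|f^*-f\|_1\le C/n$. Therefore
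\begin{equation}
\|\sqrt{\hat f}-\sqrt f\|_2^2\le CJ^{q+1}/n\le C\eta^2Z.\label{hell}
\end{equation}

\emph{Step 2.} Let $\phi=f_{\beta,\mu}$ and $\tilde\Phi(y)=\Phi(2hy)/(2h)$. For nonnegative numbers $y_i$, the representation $\Phi(y)=y\min(1,y/\tau)$ gives
\[
0\le\Phi\Bigl(\sum_iy_i\Bigr)-\sum_i\Phi(y_i)\le\tau^{-1}\sum_{i\ne i'}y_iy_{i'}.
\]
Apply this to the probabilities of the cells with $|x-\beta^\top s|\le h$, and integrate over $x$:
\[
\|\tilde\Phi(f)-Z\phi\|_1\le\tau^{-1}\sum_{s\ne s'}p(s)p(s')\,1\{|\beta^\top(s-s')|\le2h\}.
\]
The right side has expectation at most $2Lh/\tau=2n^{-5}$ on $G$, so we may assume that it is at most $n^{-2}\le\eta Z$. Next, $\tilde\Phi(y)^{1/2}$ is a $2$-Lipschitz function of $y^{1/2}$. Thus \eqref{hell} and the Cauchy--Schwarz inequality give $\|\tilde\Phi(\hat f)-\tilde\Phi(f)\|_1\le C\eta Z$. It follows that
\begin{equation}
|\hat Z/Z-1|+\|\hat\phi-\phi\|_1\le C\eta.\label{tilt}
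\end{equation}

\emph{Step 3.} Fix $\beta$ and the data so that \eqref{tilt} and the conclusions of Lemma \ref{l2} hold. Let $F_j$ be the set of coefficients of the levels of factor $j$. By (b), $F_1,\dots,F_J$ are pairwise non-overlapping patterns. Let $\phi_{-j}$ be the density, under $\mu$, of $\beta^\top S+hU$ with the contribution of factor $j$ removed. The overlap condition for $\mu$ gives
\[
\min_{u\in F_j}\phi(y+u)\ge c_1\phi_{-j}(y),\qquad \phi(x)\le\sum_{u\in F_j}\phi_{-j}(x-u).
\]
The defect of $F_j$ would therefore vanish if $\hat\phi$ were $\phi$. By \eqref{tilt} it is at most $C\eta$, and so the chosen patterns also have defect at most $C\eta$.

We now describe an arbitrary pattern $F$ with defect at most $C\eta$. Let $\hat u(x)$ maximize $\hat\phi_F(x-u)$ over $u\in F$. Put
\[
I=\bigcup_{s\in T}[\beta^\top s-h,\beta^\top s+h],\qquad Q=\{x:x-\hat u(x)+F\not\subset I\}.
\]
By \eqref{facts} and \eqref{tilt}, $\int_{I^c}\hat\phi\le C\eta$. For $x\in Q$,
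\[
\sum_{u\in F}\hat\phi_F(x-u)\le\ell\,\hat\phi_F\{x-\hat u(x)\}\le\ell\sum_{u,u'\in F}(\hat\phi1_{I^c})(x-u+u').
\]
Integrating over $Q$ and using the bound on the defect gives $\int_Q\hat\phi\le C\eta$. Hence $\int_Q\phi\le C\eta$.

Draw a new $S\sim\mu$, and put $x=\beta^\top S+hU$ and $\hat u=\hat u(x)$. If $x\notin Q$, then for each $u\in F$ there is $s_u\in T$ with
\[
|\beta^\top(s_u-S)-(u-\hat u)|\le2h.
\]
Apply (a) to the at most $\ell^2$ differences of points of $F$. It gives an event $\Omega$, of probability at least $1-C\eta$, on which all the $s_u$ exist and all the $s_u-S$ are short.

By (b), for each $t$ there is at most one short vector $v(t)$ with $|\beta^\top v(t)-t|\le2h$. Let $u_0$ be a value taken by $\hat u$ on $\Omega$. Then $v_u=v(u-u_0)$ exists for every $u\in F$, and $v_{u_0}=0$. The $v_u$ are distinct, since the points of $F$ are more than $4h$ apart. On $\Omega$ we have $|\beta^\top(s_u-S-v_u+v_{\hat u})|\le6h$, so (b) gives $s_u-S=v_u-v_{\hat u}$. Thus $z=S-v_{\hat u}$ is a cell, and $z+v_u$ is a cell for every $u\in F$.

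Let $B=B(F)$ be the nonempty set of factors on which some $v_u$ is nonzero. If $v_u$ is nonzero on factor $j$, then $z^{(j)}$ must be the level at which $v_u$ has the entry $-1$. Hence $z^B$ is constant on $\Omega$. The map $\psi(u)=(z+v_u)^B$ is therefore a nonrandom injection from $F$ into the level combinations of $B$, and
\begin{equation}
S^B=\psi(\hat u)\quad\text{on }\Omega,\qquad |u-\kappa_F-(\beta^B)^\top\psi(u)|\le2h\quad(u\in F),\label{psi}
\end{equation}
where $\kappa_F=u_0-(\beta^B)^\top z^B$.

The map $\psi$ is also onto. Otherwise its image would miss a level combination of at most $\ell$ factors in $B$. This is immediate if $|B|\le\ell$, and follows from $2^\ell>|F|$ if $|B|>\ell$. That combination has probability at least $c_1^\ell>C\eta$, contradicting \eqref{psi}.

If $j\in B(F)$, it follows from \eqref{psi} that $F$ has a nonzero difference within $4h$ of the difference between the first two coefficients of factor $j$. Two patterns whose sets $B$ intersect must therefore overlap. So $B(\hat F_1),\dots,B(\hat F_J)$ are disjoint and nonempty, and hence they are the $J$ single factors. The associated bijections $\psi$ define the relabelling.

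\emph{Step 4.} Identify $\prod_j\hat F_j$ with $\cS$ through this relabelling. By \eqref{psi}, $(\hat u_1(x),\dots,\hat u_J(x))=S$ with probability at least $1-CJ\eta$. On that event, $x-\sum_j\hat u_j(x)$ is within $(2J+1)h$ of $-\sum_j\kappa_{\hat F_j}$. By \eqref{tilt} and $J\eta\to0$, the median $\hat\kappa$ lies in the same interval. Consequently,
\begin{equation}
\max_s|\hat l(s)-\beta^\top s|\le5Jh\le1/n,\qquad \|\hat\mu-\mu\|_1\le CJ\eta.\label{lhat}
\end{equation}
Since $p\in\cP$ and $\Phi(p)=Z\mu$, the definition of $\hat p$ gives $E_\mu|\Phi(\hat p)/\Phi(p)-1|\le CJ\eta$. Put $\rho=\log(\hat p/p)$, so that $|\rho|\le CJ$. As $\Phi(y)/y$ is nondecreasing,
\[
|\Phi(\hat p)/\Phi(p)-1|\ge|e^\rho-1|\ge|\rho|/(CJ).
\]
Lemma \ref{l1}(iii) now gives $\max|\rho|\le CJ^{q+2}\eta=C(J^{3q+5}/\nu_-)^{1/2}$. This proves (i). The bound tends to zero, so $p/2\le\hat p\le2p$ and
\[
T\subset\hat T\subset T':=\{s:p(s)\ge\tau/(4n^2)\},
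\]
which proves (ii).

By \eqref{lhat}, $|\hat l(S_i)-V_i|\le6Jh$ for every unit. Statement (iii) can thus fail only if $|\beta^\top(s-S_i)|\le12Jh$ for some $i$ and some $s\in T'\setminus\{S_i\}$. The set $T'$ is nonrandom, so Condition \ref{c4} bounds the probability of this by
\[
n\,(4n^2/\tau)\,(12LJh)=48J/n^2\to0.
\]

\pf{Theorem \ref{t3}}
Part (i) is trivial when $\nu_-<J^{3q+6}$, because $\hat\theta_{\rm MB}$ and $\theta$ lie in $[0,1]$. In all other cases Theorem \ref{t2} applies. We may therefore analyse the ideal versions of the estimators, in which a unit is assigned its true cell exactly when $S_i\in\hat T$. Given $\beta$ and the first fold, $\hat T$ is fixed and the other records are independent.

We use the following property of least squares \citep[Theorem 7.1]{gyorfi02}. If the response and a finite set $\mathcal F$ of functions take values in $[0,1]$, the expected squared $L_2$ error of the fit from $n'$ observations is at most twice the smallest such error in $\mathcal F$, plus $C(1+\log|\mathcal F|)/n'$. Apply it after multiplying the response and the candidates by $1_{\hat T}(S)$ for $\hat\pi$, and by $R1_{\hat T}(S)$ for $\hat g$. Since $\pi\ge c$,
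\begin{equation}
E\{1_{\hat T}(\hat\pi-\pi)^2\}=O_p(J^a/n),\qquad E\{1_{\hat T}(\hat g-g)^2\}=O_p(J^a/n),\label{ls}
\end{equation}
each whenever the corresponding set is correct. The constants do not depend on $\pi$ or $g$.

Suppose that $\cG$ is correct. We have $\mu\le p/Z$, $T\subset\hat T$ and $\mu(T^c)\le1/n$, so \eqref{ls} gives $E_\mu(\hat g-g)^2=O_p(J^a/\nu_-)$. Apply S1 to $\hat g$ and a member of $\cG$ within $1/n$ of $g$. This yields $\max|\hat g-g|=O_p(J^{3a/2}\nu_-^{-1/2})$. Let $\theta(B)=E(Wg1_B)/E(W1_B)$. By Theorem \ref{t2}(i), uniformly over nonempty sets $B$ of cells,
\begin{equation}
|\hat\theta(B)-\theta(B)|\le\max|\hat g-g|+C\max|\log(\hat p/p)|+C/n=O_p(J^A\nu_-^{-1/2}).\label{thetaB}
\end{equation}
Taking $B=\cS$ proves (i).

For (ii) and (iii), condition also on the second fold. For a record in the third fold,
\begin{equation}
E\{W(\hat D-D)\}=E\{W1_{\hat T}(\hat g-g)(1-\pi/\hat\pi)\}+E(W1_{\hat T^c})\{\hat\theta(\hat T^c)-\theta(\hat T^c)\},\label{bias}
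\end{equation}
where the last term is absent if $\hat T^c$ is empty. The variables $\hat D$ and $D$ are bounded, $E(W^4)=O_p(1)$, and $P(S\notin\hat T)\le1-\nu_-/n$. Rounding changes $W$ and $W-1$ by relative amounts $O(\eps)=O(n^{-7})$, which are negligible. By S2, $N-\sum_iW_i=O_p(n^{1/2})$.

Under (ii), H\"older's inequality and \eqref{ls} show that \eqref{bias} is $o_p(1)$. Chebyshev's inequality in each fold gives $n^{-1}\sum_iW_i(\hat D_i-D_i)=o_p(1)$. As $\hat C$ is bounded and $\theta^\circ$ is consistent, (ii) follows.

Under (iii), H\"older's inequality with exponents $4$ and $4/3$, together with \eqref{ls} and \eqref{thetaB}, bounds \eqref{bias} by
\[
O_p\{(J^a/n)^{3/4}\}+O_p(n^{-3\gamma/4}J^An^{-1/2})=o_p(n^{-1/2}).
\]
Moreover, $E(\hat D-D)^2=o_p(1)$. Boundedness and the Cauchy--Schwarz inequality then show that $E\{W^2(\hat D-D)^2\}$ and $E(W^2|\hat D-D|)$ are $o_p(1)$. The first of these and Chebyshev's inequality give
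\[
\sum_iW_i(\hat D_i-D_i)=o_p(n^{1/2}).
\]
The second gives $\hat C-C^*=o_p(1)$, since $E(D\mid S)=g(S)$ and S2 implies $1/E\{W(W-1)\}=O_p(1)$. Up to the rounding error,
\[
N(\hat\theta_{\rm MR}-\theta^\circ)=\sum_iW_i(\hat D_i-D_i)+\Bigl(N-\sum_iW_i\Bigr)(\hat C-C^*)=o_p(n^{1/2}).
\]
As $N\ge n$, this proves (iii).

\pf{Corollary \ref{cor}}
Condition \ref{c3} holds with $q=1$. Condition \ref{c4} and S1 hold, for a large constant $a$, with nets of all functions of at most $m$ factors. The variable $-\log_2p(S)-H$ is a sum of independent, centred, uniformly bounded terms with total variance $\sigma^2$. For such a sum, Kolmogorov's exponential bounds \citep[Theorem 5.2.2]{stout74} show that each tail beyond $y\sigma$ has probability $\exp[-\{1+o(1)\}y^2/2]$ when $y\to\infty$ and $y=o(\sigma)$.

Since $\log n=o(\sigma^2)$, a shift of $O(\log n)$ digits changes $x$ by $o(1)$. Hence $\nu\{b+O(\log n)\}=n^{1-x^2+o(1)}$ for $x>0$, and also for $x=0$ by monotonicity. For $x<0$, $1-\nu_-/n=n^{-x^2+o(1)}$. The statements about estimation now follow from Theorems \ref{t1} and \ref{t3}. The number of identified units lies between the numbers of $S_i$ in $T$ and in $T'$. For $0\le x<1$, both are binomial with mean $n^{1-x^2+o(1)}$.

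\begin{thebibliography}{99}
\small
\bibitem[Alon et~al.(1999)]{alon99}
N. Alon, M. Dietzfelbinger, P.~B. Miltersen, E. Petrank, and G. Tardos. Linear hash functions. \emph{J. ACM}, 46:667--683, 1999.

\bibitem[Behr and Munk(2017a)]{behr17a}
M. Behr and A. Munk. Identifiability for blind source separation of multiple finite alphabet linear mixtures. \emph{IEEE Trans. Inform. Theory}, 63:5506--5517, 2017.

\bibitem[Behr and Munk(2017b)]{behr17b}
M. Behr and A. Munk. Minimax estimation in linear models with unknown design over finite alphabets. arXiv:1711.04145, 2017.

\bibitem[Berg et~al.(2016)]{berg16}
E. Berg, J.~K. Kim, and C.~J. Skinner. Imputation under informative sampling. \emph{J. Surv. Stat. Methodol.}, 4:436--462, 2016.

\bibitem[Chen and Haziza(2017)]{chen17}
S. Chen and D. Haziza. Multiply robust imputation procedures for the treatment of item nonresponse in surveys. \emph{Biometrika}, 104:439--453, 2017.

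\bibitem[Chernozhukov et~al.(2018)]{chern18}
V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.}, 21:C1--C68, 2018.

\bibitem[Coron and Gini(2020)]{coron20}
J.-S. Coron and A. Gini. A polynomial-time algorithm for solving the hidden subset sum problem. In \emph{Advances in Cryptology, CRYPTO 2020}. Springer, 2020.

\bibitem[de Waal and Willenborg(1997)]{dewaal97}
A.~G. de Waal and L.~C.~R.~J. Willenborg. Statistical disclosure control and sampling weights. \emph{J. Off. Statist.}, 13:417--434, 1997.

\bibitem[Fienberg(2009)]{fienberg09}
S.~E. Fienberg. The relevance or irrelevance of weights for confidentiality and statistical analyses. \emph{J. Privacy Confidentiality}, 1:183--195, 2009.

\bibitem[Gy\"orfi et~al.(2002)]{gyorfi02}
L. Gy\"orfi, M. Kohler, A. Krzy\.zak, and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

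\bibitem[Impagliazzo and Naor(1996)]{impagliazzo96}
R. Impagliazzo and M. Naor. Efficient cryptographic schemes provably as secure as subset sum. \emph{J. Cryptology}, 9:199--216, 1996.

\bibitem[Kim and Haziza(2014)]{kim14}
J.~K. Kim and D. Haziza. Doubly robust inference with missing data in survey sampling. \emph{Statist. Sin.}, 24:375--394, 2014.

\bibitem[Little and Vartivarian(2003)]{little03}
R.~J. Little and S. Vartivarian. On weighting the rates in non-response weights. \emph{Statist. Med.}, 22:1589--1599, 2003.

\bibitem[Merhav(2011)]{merhav11}
N. Merhav. Subset sum phase transitions and data compression. arXiv:1107.2757, 2011.

\bibitem[Morikawa et~al.(2023)]{mba23}
K. Morikawa, K. Beppu, and W. Aida. Efficient multiple-robust estimation for nonresponse data under informative sampling. arXiv:2311.06719, 2023.

\bibitem[Morikawa et~al.(2025)]{mtk25}
K. Morikawa, Y. Terada, and J.~K. Kim. Semiparametric adaptive estimation under informative sampling. \emph{Ann. Statist.}, 53:1347--1369, 2025.

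\bibitem[Nguyen and Stern(1999)]{nguyen99}
P. Nguyen and J. Stern. The hardness of the hidden subset sum problem and its cryptographic implications. In \emph{Advances in Cryptology, CRYPTO '99}. Springer, 1999.

\bibitem[Pfeffermann(1993)]{pfe93}
D. Pfeffermann. The role of sampling weights when modeling survey data. \emph{Int. Statist. Rev.}, 61:317--337, 1993.

\bibitem[Robins et~al.(1994)]{robins94}
J.~M. Robins, A. Rotnitzky, and L.~P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{J. Am. Statist. Assoc.}, 89:846--866, 1994.

\bibitem[Rubin(1985)]{rubin85}
D.~B. Rubin. The use of propensity scores in applied Bayesian inference. In \emph{Bayesian Statistics 2}, pages 463--472. North-Holland, 1985.

\bibitem[Stout(1974)]{stout74}
W.~F. Stout. \emph{Almost Sure Convergence}. Academic Press, 1974.

\bibitem[Sugden and Smith(1984)]{sugden84}
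R.~A. Sugden and T.~M.~F. Smith. Ignorable and informative designs in survey sampling inference. \emph{Biometrika}, 71:495--506, 1984.
\end{thebibliography}

\end{document}
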